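# Best-case rates for kernel estimation of regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, with $d\ge2$ and $Y$ bounded. We study the Nadaraya–Watson plug-in estimator of a regression level set, built with a nonnegative, radial, compactly supported kernel. The risk is the expected volume of the symmetric difference in a compact window where the design density is positive. The density and the regression function are $C^2$, and neither the gradient nor the noise degenerates on the boundary of the set. The known guarantees for this estimator stop at the rate $n^{-2/(d+4)}$, and we determine how much faster it can be for a given set. For $s>2$, some distribution having this level set yields the rate $n^{-s/(2s+d)}$, with deterministic bandwidths tending to zero by increments $O(n^{-1/2})$, if and only if the boundary is in the Besov class $B^s_{1,\infty}$. For a $C^3$ regression function, a uniformly small change of the design, depending on that function, is then enough. An analytic boundary allows the rate $n^{-1/2}$ at every small fixed bandwidth. Conversely, for kernels analytic near the origin, this behavior forces the boundary to be quasi-analytic.

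*Key-words and phrases:* Regression level set, Kernel estimator, Lower bound, Undersmoothing, Besov space, Spherical means.

## 1 Introduction

We are interested in how fast the kernel estimator of a regression level set can converge. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, let $f$ be the density of $X$, and let $r(x)=\mathbb E[Y|X=x]$. Given a kernel $K$, write $K_h=h^{-d}K(\cdot/h)$ and

$$r_{n,h}(x)=\frac{\sum_iY_iK_h(x-X_i)}{\sum_iK_h(x-X_i)},\qquad 0/0=0 .$$

For $t>0$, the set $\{r>t\}$ is estimated by $\{r_{n,h}>t\}$.

For $r$ and $f$ of class $C^2$, Laloë and Servien [12] bound the expected volume of the symmetric difference by $O(1/\sqrt{nh^d})$, provided that $nh^d/(\log n)^7\to\infty$ and $nh^{d+4}\log n\to0$. Dau, Laloë and Servien [4] identify the exact limit. For density level sets, one has the rate of Cadre [2], the central limit theorem of Mason and Polonik [14], and the minimax bounds of Rigollet and Vert [16]. Qiao [15] expands the risk including the bias, with a remainder $o(h^2+1/\sqrt{nh^d})$ for a second order kernel. None of these results determines the order of the bias when its leading term vanishes.

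This question is natural in regression, because the bias of $r_{n,h}$ involves the design (see Fan [6]), and the design can be changed without changing the target. It also bears on the comparison made in [12] with the excess mass estimators of Cavalier [3] and Tsybakov [21]. Their rates improve with the smoothness of the boundary. Can the kernel estimator profit from this smoothness too, and how far?

We show that the undersmoothing condition can be relaxed to $nh^{d+2s}\le1$, for some distribution with the given level set, exactly when the boundary is in $B^s_{1,\infty}$. The order of the kernel therefore imposes no limit, while the boundary imposes one that no design and no regression function can overcome. These are not minimax statements. The lower bounds concern this estimator and hold for each individual distribution, and the favorable designs depend on $r$.

Several ideas come from elsewhere. Besov spaces describe the functions that linear methods estimate at a given rate (Kerkyacharian and Picard [11]), and the comparison of kernels by Tauberian arguments goes back to Shapiro [18]. Those results start from the approximation error on the whole space, whereas here it is known only on the surface whose regularity is in question. Cancellation of the bias at one point and one bandwidth is studied by Hazelton [9]. Surfaces on which spherical means vanish or are constant appear in Agranovsky and Quinto [1], for all radii, and in Magnanini, Prajapat and Sakaguchi [13], for indicator functions. Our construction corrects a defining function order by order, as in Fefferman [7], and resembles the pseudoanalytic extensions of Dyn'kin [5]. The quasi-analytic class of Theorem 2.3 arises for a related reason in Rudin [17].

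Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Assumptions

Throughout, $d\ge2$, $Y$ is bounded, and $K$ is a bounded radial probability density vanishing outside the unit ball. Up to scale, this covers the kernels of Theorem 2.2 in [12]. We write $\lambda$ for Lebesgue measure and $\mathcal H$ for the $(d-1)$-dimensional Hausdorff measure.

Fix $t>0$ and a compact window $W$, and set

$$\mathcal L=W\cap\{r>t\},\qquad \mathcal L_{n,h}=W\cap\{r_{n,h}>t\},\qquad R_n(h)=\mathbb E\,\lambda(\mathcal L_{n,h}\triangle\mathcal L).$$

The window excludes the regions where the design is sparse. The proof of the rate in [12] also integrates over a compact set only. We make the following assumptions.

**A1** The functions $r$ and $f$ are $C^2$ in a neighborhood of $W$, and $f>0$ on $W$.

**A2** The set $\mathcal L$ is nonempty and its closure lies in the interior of $W$. Its boundary $\Gamma$ equals $W\cap\{r=t\}$, and $\nabla r\ne0$ on $\Gamma$.

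**A3** $\operatorname{Var}(Y|X=x)$ is bounded away from zero in a neighborhood of $\Gamma$.

Let $P_0$ be a distribution satisfying **A1**–**A3**, with regression function $r_0$, design $f_0$ and level set $\mathcal L$. We denote by $\mathcal P(\mathcal L)$ the class of all distributions satisfying **A1**–**A3** with the same $W$, $t$ and $\mathcal L$.

A *chart* is a cylinder $V\times I$, in orthonormal coordinates $x=(x',x_d)$, in which $\mathcal L=\{x_d<\gamma(x')\}$ for a $C^2$ function $\gamma:V\to I$. Here $V$ is an open ball and $I$ is an open interval. Let $(D_j)_{j\ge0}$ be the Littlewood–Paley blocks on $\mathbb R^{d-1}$ (see [20]). For $j\ge1$, $D_j$ is the convolution with $2^{j(d-1)}\psi(2^j\cdot)$, where $\hat\psi$ is smooth and supported in $\{1/2\le|\xi|\le2\}$. We write $\Gamma\in B^s_{1,\infty}$ if $\Gamma$ is covered by charts in which

$$\|D_j(\chi\gamma)\|_1=O(2^{-js})\qquad\text{for every }\chi\in C_c^\infty(V).$$

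Informally, $\gamma$ has $s$ derivatives in $L^1$. For $s>2$, our proof shows that the condition then holds in every chart.

### 2.2 Rate of convergence

We say that a distribution has property $\mathbf U(s)$ if there exist $C,h_0>0$ such that

$$R_n(h)\le \frac{C}{\sqrt{nh^d}}\qquad\text{for all }n\ge1\text{ and }h\le h_0\text{ with }nh^{d+2s}\le1 .$$

Property $\mathbf U(2)$ always holds (Lemma 4.1) and corresponds to the result of [12].

**Theorem 2.1** *Let $s>2$. The following statements are equivalent.*

*(a) $\Gamma\in B^s_{1,\infty}$.*

*(b) Some $P\in\mathcal P(\mathcal L)$ has property $\mathbf U(s)$.*

*(c) For some $P\in\mathcal P(\mathcal L)$ and some deterministic sequence $h_n\to0$ with $|h_{n+1}-h_n|=O(n^{-1/2})$,*

$$R_n(h_n)=O\big(n^{-s/(2s+d)}\big).$$

*When they hold, $P$ can be chosen with design $f_0$. Alternatively, if $r_0$ is $C^3$ and $\eta>0$, it can be chosen with the same conditional law of $Y$ given $X$ as $P_0$, and with a design such that $|f-f_0|\le\eta f_0$.*

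The condition on the increments is met by every sequence $h_n=c\,n^{-a}(\log n)^{a'}$ tending to zero. For smooth kernels, dropping it does not improve the exponent. Let $s(\Gamma)=\sup\{s:\Gamma\in B^s_{1,\infty}\}\in[2,\infty]$.

**Theorem 2.2** *Assume that $K$ is $C^\infty$. The supremum of the numbers $\alpha$ such that $R_n(h_n)=O(n^{-\alpha})$, for some $P\in\mathcal P(\mathcal L)$ and some deterministic $h_n\to0$, is*

$$\frac{s(\Gamma)}{2s(\Gamma)+d},$$

*read as $1/2$ if $s(\Gamma)=\infty$.*

### 2.3 Removing the undersmoothing condition

Property $\mathbf U(\infty)$ means that $R_n(h)\le C/\sqrt{nh^d}$ for all $n\ge1$ and all $h\le h_0$. By Lemma 4.1, it holds if and only if the rate is $n^{-1/2}$ at every sufficiently small fixed bandwidth.

**Theorem 2.3** *(i) If $\Gamma$ is real analytic, some $P\in\mathcal P(\mathcal L)$ has property $\mathbf U(\infty)$. It can be chosen as in the last part of Theorem 2.1.*

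*(ii) Assume that $K$ is real analytic near the origin and that some $P\in\mathcal P(\mathcal L)$ has property $\mathbf U(\infty)$. Then $\Gamma$ is covered by charts in which $\gamma$ is $C^\infty$ and*

$$|\partial^\alpha\gamma|\le(Ck\log k)^k\qquad\text{whenever }|\alpha|=k\ge2 .$$

*In particular, $\Gamma$ is quasi-analytic and contains no open piece of a hyperplane.*

Part (ii) applies to the biweight and triweight kernels. Analyticity is the same bound without $\log k$. We do not know whether this factor can be removed.

### 2.4 An interval of levels

The assumptions of [12] are stated for an interval of levels. If one design has to serve for all of them, another limit appears.

**Proposition 2.1** *Assume that $r_0$ is $C^\infty$ and that $P_0$ satisfies **A1**–**A3** at every level in a compact interval $\Theta$ of positive length. Keep the conditional law of $Y$ given $X$ fixed.*

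*(i) Some design satisfying **A1** gives $\mathbf U(4)$, hence the rate $n^{-4/(d+8)}$, at every $t\in\Theta$.*

*(ii) If $r_0(x)=e^{-|x|^2}$ and $s>4$, no design satisfying **A1** gives $\mathbf U(s)$ at every $t\in\Theta$.*

## 3 Examples

**Every exponent occurs.** Let $s>2$. Take a smooth compact boundary with a flat piece, and add to that piece the graph of $\chi(x')\sum_{j\ge1}2^{-js}\cos(2^jx_1)$, where $\chi\ge0$ is a small nonzero smooth bump. This function is in $C^2\cap B^s_{1,\infty}$. Its Fourier transform at $(2^j,0,\dots,0)$ has exact order $2^{-js}$, so $s(\Gamma)=s$. Thus every number in $(2/(d+4),1/2)$ is the best exponent for some set.

**The simulated model of [12].** Let $r(u,v)=\sin u+\sin v$, $t=1$ and $W=[-6.4,4.4]^2$, with bounded nondegenerate noise. Near $W$, let $f$ be proportional to the normal density with mean $(-1,-1)$ and covariance $6\,\mathrm{Id}$. The boundary consists of four analytic curves, on which

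$$\Delta\big((r-t)f\big)/f=-1-\tfrac13\big((u+1)\cos u+(v+1)\cos v\big).$$

This equals $-4/3$ at $(0,\pi/2)\in\Gamma$. Lemma 4.1 then shows that the best small bandwidth gives a risk of exact order $n^{-1/3}$. By Theorem 2.3, there is another design, everywhere within one percent of $f$, for which the same estimator has risk of order $n^{-1/2}$ at every small fixed bandwidth. The derivatives of the two designs are not close.

## 4 Proofs

The letters $c,C$ denote positive constants which may vary and do not depend on $n$, $h$ or the dyadic index $j$. The *spectrum* of a function is the support of its Fourier transform as a tempered distribution. We use Bernstein's inequality: if $F$ has spectrum in the ball $B(0,R)$, then $\|\nabla^kF\|_p\le C_kR^k\|F\|_p$ for $1\le p\le\infty$.

### 4.1 Preliminary results

Let $g\in C^2_c(\mathbb R^d)$ coincide with $(r-t)f$ near $W$, and set

$$g_h=K_h*g,\qquad b(h)=\int_\Gamma|g_h|\,d\mathcal H .$$

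We have $\|g_h-g\|_{C^1}\le Ch$, $b(h)\le Ch^2$ and $|b(h)-b(h')|\le C|h-h'|$.

Call a chart *small* if it lies in $W$, **A3** holds near its closure, $\partial_dg\le-c$ on it, and $\gamma(V)$ is relatively compact in $I$. Any chart can be shrunk to a small one around any point of its graph.

In a small chart, let $G$ be sufficiently close to $g$ in $C^1$. Then $\partial_dG\le-c/2$, and $G$ has exactly one zero $\gamma_G(x')$ on each vertical segment. The gradient of $\gamma_G$ is bounded by a constant, and the mean value theorem gives

$$c\,|G(x',\gamma(x'))|\le|\gamma_G(x')-\gamma(x')|\le C\,|G(x',\gamma(x'))|.\tag{1}$$

**Lemma 4.1** *Under **A1**–**A3**, there is $h_0>0$ such that, for all $n\ge1$ and $h\le h_0$,*

$$c\,(b(h)+v)\le R_n(h)\le C\,(b(h)+v),\qquad v=\min\big(1,(nh^d)^{-1/2}\big).$$

*Consequently, $\mathbf U(s)$ is equivalent to $b(h)=O(h^s)$, and $\mathbf U(\infty)$ is equivalent to $b(h)=0$ for all small $h$.*

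**Proof of Lemma 4.1** Cover $\Gamma$ by finitely many small charts, with union $O$. On $W\setminus O$ we have $|g|\ge c$. Put $\mathcal L_h=W\cap\{g_h>0\}$. For small $h$, the set $\mathcal L_h\triangle\mathcal L$ lies in $O$, and by (1) its volume is between $c\,b(h)$ and $C\,b(h)$. Integration along vertical segments also gives, for $0<\varepsilon\le1$,

$$c\varepsilon\le\lambda(O\cap\{|g_h|\le\varepsilon\})\le\lambda(W\cap\{|g_h|\le\varepsilon\})\le C\varepsilon .\tag{2}$$

Since $t>0$ and $K\ge0$, we have $\mathcal L_{n,h}=W\cap\{g_{n,h}>0\}$, where

$$g_{n,h}(x)=\frac1n\sum_{i=1}^n(Y_i-t)K_h(x-X_i).$$

For $x\in W$, this variable has mean $g_h(x)$ and variance at most $C/(nh^d)$. When $nh^d\ge1$, Chebyshev's inequality and (2) yield

$$\mathbb E\lambda(\mathcal L_{n,h}\triangle\mathcal L_h)\le\int_W\min(1,Cv^2/g_h^2)\,d\lambda\le Cv .$$

This proves the upper bound, which is trivial when $nh^d<1$.

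For $x\in O$, each summand has variance at least $ch^{-d}$ by **A3**, and third absolute moment at most $Ch^{-2d}$. The Berry–Esseen error is thus at most $C/\sqrt{nh^d}$. Suppose that $nh^d\ge N_0$, a large constant. Then each point of $\mathcal L_h\triangle\mathcal L$, and each point of $O\cap\{|g_h|\le v\}$, belongs to $\mathcal L_{n,h}\triangle\mathcal L$ with probability at least $c$. This gives the lower bound.

If $nh^d<N_0$, a point of $\mathcal L$ has no $X_i$ within distance $h$ with probability at least $(1-Ch^d)^n\ge c$. Hence $R_n(h)\ge c$, and the lower bound holds again.

For the last assertion, take $n=\lfloor h^{-d-2s}\rfloor$, or let $n\to\infty$. $\square$

### 4.2 Proof of Theorem 2.1: the lower bound

The function $g$ is only $C^2$ and $K$ may be discontinuous, so $g_h$ has little smoothness to pass on to $\Gamma$. We therefore combine all the bandwidths into a single kernel with compact spectrum.

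**Lemma 4.2** *For every $s>0$, there is a real measure $\nu$ on $(0,\infty)$, of total mass one and with $\int(1+a^s)\,|\nu|(da)<\infty$, such that $\Phi=\int K_a\,\nu(da)$ has spectrum in the closed unit ball.*

**Proof of Lemma 4.2** We use the following facts about a bounded holomorphic function $F\not\equiv0$ on a half-plane ([8], Chapter II).

- Its zeros satisfy the Blaschke condition.
- Dividing it by the Blaschke product of some of its zeros does not increase its supremum.
- The boundary values of $\log|F|$ are integrable for the Poisson kernel.

Conversely, any nonpositive Poisson-integrable function on the boundary is the boundary log-modulus of an outer function bounded by one.

Let $Z$ have density $K$, and put $M(z)=\mathbb E|Z|^z$. Since $K$ is bounded and $d\ge2$, $M(-1)$ is finite. As $|Z|\le1$, the function $M$ is holomorphic and bounded by $M(-1)$ on $\Pi=\{\Re z>-1\}$. Also $M(0)=1$. Set $T=2s+2$ and

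$$\Pi'=\{\Re z<T\},\qquad\mathcal S=\{-\tfrac12\le\Re z\le s+\tfrac12\},\qquad\mathcal S_0=\{-\tfrac14\le\Re z\le s+\tfrac14\}.$$

*Step 1. A function on $\Pi'$ dominated by $M$ on $\mathcal S_0$.* Let $(z_k)$ be the zeros of $M$ in $\mathcal S$, with multiplicities. The Blaschke condition in $\Pi$ gives $\sum(1+|z_k|^2)^{-1}<\infty$, so the $z_k$ also satisfy the Blaschke condition in $\Pi'$. Let $B$ and $B'$ be the corresponding products. In either half-plane, the factor attached to $z_k$ has squared modulus

$$\frac{|z-z_k|^2}{|z-z_k|^2+4\operatorname{dist}(z)\operatorname{dist}(z_k)},$$

where $\operatorname{dist}$ is the distance to the boundary line. Points of $\mathcal S$ are at least as far from $\partial\Pi'$ as from $\partial\Pi$. Hence $|B'|\le|B|$ on $\mathcal S$.

The function $U=-\log|M/(M(-1)B)|$ is nonnegative, and harmonic inside $\mathcal S$. The third fact above, used in $\{\Re z>0\}$, gives $\int U(iy)(1+y^2)^{-1}dy<\infty$. By Harnack's inequality,

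$$U(x+iy)\le C\,U(iy')\qquad\text{for }x+iy\in\mathcal S_0,\ |y-y'|\le1 .$$

Let $Q$ be the outer function on $\Pi'$ with $\log|Q(T+iy)|=-C'U(iy)$. The Poisson kernel of $\Pi'$ at $x+iy\in\mathcal S_0$ is bounded below on $\{T+iy':|y'-y|\le1\}$. For $C'$ large, we therefore have $|Q|\le e^{-U}$ on $\mathcal S_0$, and so $|B'Q|\le|M|/M(-1)$ there. Define

$$N(z)=c_0\,B'(z)Q(z)/(z-T-1)^2,$$

with $c_0\in\mathbb C$ chosen so that $N(0)=1$. This is possible because $M(0)\ne0$. Then $N$ is holomorphic on $\Pi'$, $N/M$ is holomorphic near $\mathcal S_0$, and

$$|N|\le C(1+|z|)^{-2}\text{ on }\Pi',\qquad|N/M|\le C(1+|z|)^{-2}\text{ on }\mathcal S_0 .$$

*Step 2. Mellin inversion.* For $a>0$, let

$$w(a)=\frac1{2\pi}\int_{\mathbb R}(N/M)(x+iy)\,a^{-x-iy}\,dy .$$

By Cauchy's theorem, this does not depend on $x\in[-1/4,s+1/4]$. Hence $|w(a)|\le C\min(a^{1/4},a^{-s-1/4})$. By Fourier inversion, $\int a^{iy}w(a)\,da/a=(N/M)(iy)$, and in particular $\int w(a)\,da/a=1$.

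The continuous function $\tilde w(a)=\mathbb E\,w(a/|Z|)$ then satisfies $\int a^{iy}\tilde w(a)\,da/a=N(iy)$. Inverting, and moving the contour to $\Re z=x<0$, gives $|\tilde w(a)|\le Ca^{-x}$ with $C$ independent of $x$. Letting $x\to-\infty$ shows that $\tilde w=0$ on $(0,1)$. We may replace $w$ by its real part without affecting its decay, its mass, or this last property.

*Step 3. The mixture.* Let $\Phi_0$ be a real radial Schwartz function with integral one and spectrum in the unit ball. Let $\nu$ be the image of $\Phi_0(x)\,dx\otimes w(a)\,da/a$ under $(x,a)\mapsto a|x|$. It has the required mass and moments. Since $K$ and $\Phi_0$ are radial, polar coordinates give $\int\hat K(|x|\xi)\Phi_0(x)\,dx=\mathbb E\hat\Phi_0(|Z|\xi)$. Therefore

$$\hat\Phi(\xi)=\int_0^\infty\mathbb E\hat\Phi_0(a|Z|\xi)\,w(a)\frac{da}a=\int_1^\infty\hat\Phi_0(a\xi)\,\tilde w(a)\frac{da}a,$$

which vanishes for $|\xi|>1$. $\square$

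The zero set of a function with compact spectrum need not be a graph with compact spectrum. The next proof shows that in our situation it is one, up to an error of arbitrarily high order in $h$.

**Lemma 4.3** *If $s>2$ and $b(h)=O(h^s)$, then $\|D_j(\chi\gamma)\|_1=O(2^{-js})$ in every chart, for every $\chi\in C_c^\infty(V)$.*

**Proof of Lemma 4.3** By a partition of unity, we may assume that the chart is small. Since $b$ is bounded, $b(h)\le Ch^s$ holds for all $h>0$. With $\nu$ from Lemma 4.2, set

$$G=\int g_{ah}\,\nu(da)=\Phi_h*g .$$

Then $\int_\Gamma|G|\,d\mathcal H\le Ch^s$, $\|G-g\|_{C^1}\le Ch$ and $\|\nabla^2G\|_\infty\le C$. The spectrum of $G$ lies in $B(0,1/h)$, so $\|\nabla^kG\|_\infty\le C_kh^{2-k}$ for $k\ge2$. For small $h$, (1) gives

$$\|\chi(\gamma-\gamma_G)\|_1\le Ch^s.\tag{3}$$

Fix an integer $m\ge s$. We shall find a constant $A$ such that, for $h=A2^{-j}$ and $j$ large,

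$$\|D_j(\chi\gamma_G)\|_1\le Ch^m.\tag{4}$$

The $D_j$ are uniformly bounded on $L^1$, so (3) and (4) prove the lemma.

Let $\kappa>0$ be such that the closed $2\kappa$-neighborhood of $\operatorname{supp}\chi$ lies in $V$. Points farther than $\kappa$ from $\operatorname{supp}\chi$ contribute $O(2^{-jm})$ to (4), by the decay of $\psi$. Fix any other point $y$, and let $p=(y,\gamma_G(y))$. For $(z,z_d)\in\mathbb R^{d-1}\times\mathbb R$, define $E$ by

$$G\big(p+h(z,z_d)\big)=h\,\partial_dG(p)\,\big[z_d-\ell\cdot z-hE(z,z_d)\big],\qquad\ell=\nabla\gamma_G(y).$$

Then $E$ and $\nabla E$ vanish at the origin, and each derivative of $E$ of order at least two is bounded uniformly in $h$ and $y$. Moreover, $E$ is the sum of a linear function and the Fourier transform of a finite measure on the unit ball. Consequently, the functions

$$E_k(z)=\partial_d^kE(z,\ell\cdot z)/k!$$

have spectrum in $B(0,1+|\ell|)$, and satisfy $|E_k(z)|\le C_k(1+|z|)^2$.

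Write $O_*(h^k)$ for a quantity bounded by $Ch^k(1+|z|)^C$, with $C$ independent of $y,z,h$. For $|z|\le\kappa/h$, define $e(z)$ by

$$\gamma_G(y+hz)=\gamma_G(y)+h\,\ell\cdot z+h\,e(z).$$

The equation $G=0$ reads $e=hE(z,\ell\cdot z+e)$. Since $\gamma_G$ is Lipschitz, $|\ell\cdot z+e|\le C|z|$, and so $e=O_*(h)$. Taylor's formula then gives

$$e=h\sum_{k<m}E_k\,e^k+O_*(h^{m+1}).$$

On all of $\mathbb R^{d-1}$, define $e_0=0$ and $e_{i+1}=h\sum_{k<m}E_k\,e_i^k$. By induction on $i\le m$, we have $e_i=O_*(h)$ everywhere and $e-e_i=O_*(h^{i+1})$ for $|z|\le\kappa/h$.

Let $\pi$ be the Taylor polynomial of degree $m-1$ of $\chi(y+\cdot)$ at zero. We obtain

$$(\chi\gamma_G)(y+hz)=F(z)+O_*(h^m),\qquad F(z)=\pi(hz)\big[\gamma_G(y)+h\,\ell\cdot z+h\,e_m(z)\big].\tag{5}$$

This also holds for $|z|>\kappa/h$, where the left side and $F$ are both $O_*(1)$ and $1\le(h|z|/\kappa)^m$.

Now $e_m$ is a polynomial in $E_0,\dots,E_{m-1}$ whose degree depends only on $m$. Spectra add under products, and multiplication by a polynomial in $z$ does not enlarge them. Thus $F$ has spectrum in a ball $B(0,R)$, with $R$ independent of $y$ and $h$. Take $A=2R+2$. In

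$$D_j(\chi\gamma_G)(y)=\int A^{d-1}\psi(-Az)\,(\chi\gamma_G)(y+hz)\,dz,$$

the contribution of $F$ is zero, because the Fourier transform of $\psi(-A\,\cdot)$ vanishes on $B(0,R+1)$. The remainder in (5) contributes $O(h^m)$, uniformly in $y$. This proves (4). $\square$

**Proof that (b) implies (c) and that (c) implies (a).** Put $\varepsilon_n=n^{-1/(2s+d)}$. Under (b), the choice $h_n=\varepsilon_n$ gives (c). Under (c), Lemma 4.1 gives, for large $n$,

$$h_n\ge c\,\varepsilon_n,\qquad b(h_n)\le C\varepsilon_n^s.\tag{6}$$

Given a small $h$, let $n$ be the largest index with $h_n\ge h$. Then $n$ is large and $h_{n+1}<h\le h_n$. Since $b$ is Lipschitz,

$$b(h)\le b(h_{n+1})+Cn^{-1/2}\le C\varepsilon_{n+1}^s\le Ch_{n+1}^s\le Ch^s .$$

Lemma 4.3 now gives (a). $\square$

### 4.3 Proof of Theorem 2.1: the construction

Assume (a), and let $q\in\{2,3\}$ be such that $\Gamma$ is $C^q$. We look for a function that vanishes on $\Gamma$ and is nearly harmonic close to it.

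Let $\delta$ be the regularized distance to $\Gamma$ ([19], Chapter VI, Theorem 2). It is smooth off $\Gamma$, comparable to $\operatorname{dist}(\cdot,\Gamma)$, and satisfies $|\nabla^k\delta|\le C_k\delta^{1-k}$. Put $\Sigma_j=\{2^{-j-1}\le\delta\le2^{-j}\}$. We shall use the elementary fact that a continuous function is $C^q$ if it is $C^q$ off $\Gamma$ and its derivatives of order at most $q$ extend continuously.

**Lemma 4.4** *There is a $C^q$ function $\rho$ near $\Gamma$, smooth off $\Gamma$, which vanishes on $\Gamma$, has a positive inner normal derivative, and satisfies*

$$|\nabla^k\rho|=o(\delta^{q-k})\quad\text{as }\delta\to0,\text{ for each }k>q.\tag{7}$$

*Moreover, for each integer $m\ge s$ and all large $j$,*

$$\int_{\Sigma_j}\Lambda_m^m\,d\lambda\le C_m2^{j(m-s)},\qquad\text{where }\Lambda_m=1+\sum_{k=2}^{m+1}|\nabla^k\rho|^{1/(k-1)}.\tag{8}$$

*The inner normal derivative can be taken arbitrarily close, uniformly, to any given positive continuous function on $\Gamma$.*

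**Proof of Lemma 4.4** First work in one chart. After shrinking it and cutting off $\gamma$, we may assume that $\gamma\in C_c^q(\mathbb R^{d-1})$ and $\|D_i\gamma\|_1\le C2^{-is}$. Let $\zeta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$\tilde\rho(x)=\sum_{i\ge0}\zeta(2^i\delta(x))\,D_i\gamma(x')-x_d .$$

This function vanishes on $\Gamma$. With $S_j=\sum_{i\le j}D_i$, we have on $\Sigma_j$

$$\tilde\rho=S_j\gamma+\zeta(2^{j+1}\delta)\,D_{j+1}\gamma-x_d.\tag{9}$$

Since $\nabla^q\gamma$ is uniformly continuous, $S_j\gamma\to\gamma$ in $C^q$, and $\|\nabla^kD_i\gamma\|_\infty=o(2^{i(k-q)})$ for every $k\ge0$. By (9), the derivatives of $\tilde\rho-(\gamma-x_d)$ of order at most $q$ tend to zero at $\Gamma$. Hence $\tilde\rho$ is $C^q$ and has a positive inner normal derivative. The same estimates give (7) for $\tilde\rho$.

Next, let $2\le k\le m+1$, $p=m/(k-1)\ge1$ and $\beta=(m-s+1)/p>0$. Interpolating between $\|D_i\gamma\|_1\le C2^{-is}$ and $\|D_i\gamma\|_\infty\le C2^{-i}$, we get

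$$\|D_i\gamma\|_p\le C2^{-i(1+(s-1)/p)}=C2^{i(\beta-k)}.$$

By (9), we have $|\nabla^k\tilde\rho(x)|\le CF_j(x')$ on $\Sigma_j$, where

$$F_j=|\nabla^kS_j\gamma|+\sum_{l=0}^k2^{j(k-l)}|\nabla^lD_{j+1}\gamma| .$$

Bernstein's inequality gives $\|F_j\|_p\le C\sum_{i\le j+1}2^{i\beta}\le C2^{j\beta}$. On a compact part of the chart, the vertical sections of $\Sigma_j$ have length at most $C2^{-j}$. The integral of $|\nabla^k\tilde\rho|^p$ over that part of $\Sigma_j$ is therefore at most $C2^{-j+j\beta p}=C2^{j(m-s)}$. This is (8), locally, for $\tilde\rho$.

Finally, let $\rho=\sum_l\theta_l\tilde\rho_l$ for a finite smooth partition of unity near $\Gamma$ subordinate to such charts. Leibniz's rule preserves (7). It also preserves (8), because $a^{1/(k-1)}\le1+a^{1/(k'-1)}$ for $a\ge0$ and $2\le k'\le k$. Multiplying all the $\theta_l$ by a suitable smooth positive function gives the last assertion. $\square$

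**Lemma 4.5** *There is a $C^q$ function $u$ near $\Gamma$, with $u=0$ and $\nabla u=\nabla\rho$ on $\Gamma$, such that $\int_\Gamma|K_h*u|\,d\mathcal H=O(h^s)$.*

**Proof of Lemma 4.5** Work in a neighborhood of $\Gamma$ where $|\nabla\rho|\ge c$ and $|\rho|\le C\delta$. Let $\mathcal A_k$ be the linear span of the products

$$|\nabla\rho|^{-2l}\prod_i\partial^{\alpha_i}\rho,\qquad l\ge0,\quad|\alpha_i|\ge1,\quad\sum_i(|\alpha_i|-1)=k,$$

considered off $\Gamma$. Differentiation maps $\mathcal A_k$ into $\mathcal A_{k+1}$, and each element of $\mathcal A_k$ is bounded by $C\Lambda_k^k$.

Fix an integer $m\ge s$. Set $a_0=0$, $a_1=1$, and

$$a_{k+1}=-\frac{k\,(2\nabla a_k\cdot\nabla\rho+a_k\Delta\rho)+\Delta a_{k-1}}{k(k+1)|\nabla\rho|^2}\in\mathcal A_k,\qquad u=\sum_{k=1}^ma_k\rho^k .$$

*Regularity.* A derivative of $u$ of order $l\le q$ is a linear combination of terms $\rho^e\Xi$, where $e\ge0$ and $\Xi$ is one of the products spanning $\mathcal A_{e+l-1}$. If all $|\alpha_i|\le q$ in $\Xi$, the term extends continuously to $\Gamma$. Otherwise,

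$$\sum_i(|\alpha_i|-q)_+\le(e+l-1)-(q-1)\le e,$$

and the term tends to zero at $\Gamma$ by (7). Hence $u$ extends to a $C^q$ function. Also $|\nabla^k\rho|\le C\delta^{2-k}$ for $k\ge2$, which gives $|a_k|\le C\delta^{2-k}$ for $k\ge2$. Thus $u=\rho+O(\delta^2)$, and $u$ has the stated value and gradient on $\Gamma$.

*The Laplacian.* We have

$$\Delta(a\rho^k)=k(k-1)a|\nabla\rho|^2\rho^{k-2}+k(2\nabla a\cdot\nabla\rho+a\Delta\rho)\rho^{k-1}+\rho^k\Delta a .$$

The recursion cancels the coefficients of $\rho^0,\dots,\rho^{m-2}$ in $\Delta u$. What remains lies in $\rho^{m-1}\mathcal A_m+\rho^m\mathcal A_{m+1}$. By (8), $\int_{\Sigma_j}|\Delta u|\,d\lambda\le C2^{-j(s-1)}$. Summing over $j$, we get for small $\tau$

$$\int_{\{\operatorname{dist}(\cdot,\Gamma)\le\tau\}}|\Delta u|\,d\lambda\le C\tau^{s-1}.\tag{10}$$

*The bias.* Let $x\in\Gamma$. The mean of $u$ over the sphere $\partial B(x,\tau)$ vanishes at $\tau=0$. By the divergence theorem, its derivative in $\tau$ is $c_d\tau^{1-d}\int_{B(x,\tau)}\Delta u\,d\lambda$. Since $K_h*u(x)$ is an average of these means over $\tau\le h$,

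$$|K_h*u(x)|\le C\int_0^h\tau^{1-d}\int_{B(x,\tau)}|\Delta u|\,d\lambda\,d\tau .$$

Integrate over $\Gamma$, using Fubini's theorem, the bound $\mathcal H(\Gamma\cap B(y,\tau))\le C\tau^{d-1}$, and (10). The result is at most $C\int_0^h\tau^{s-1}d\tau\le Ch^s$. $\square$

**Proof that (a) implies (b), and of the last part of Theorem 2.1.** Near $\Gamma$, the functions $u$ and $r_0-t$ have the same sign. Let $\theta$ be a smooth function with values in $[0,1]$, equal to one near $\Gamma$ and supported in a thin neighborhood of it.

To keep the design $f_0$, take $q=2$ and

$$r=t+\theta u/f_0+(1-\theta)(r_0-t),$$

and let $Y$ be $r(X)$ plus an independent symmetric sign.

To keep the conditional law when $r_0$ is $C^3$, take $q=3$. Using $r_0-t$ as a local coordinate, we see that $u/(r_0-t)$ extends to a positive $C^2$ function near $\Gamma$, equal to $|\nabla u|/|\nabla r_0|$ on $\Gamma$. Choose $|\nabla\rho|$ close to $f_0|\nabla r_0|$ on $\Gamma$, and let $f$ be the density proportional to

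$$\theta\,\frac u{r_0-t}+(1-\theta)f_0 .$$

If the approximation is close enough and the support of $\theta$ is thin enough, then $|f-f_0|\le\eta f_0$.

In both cases the distribution is in $\mathcal P(\mathcal L)$, and $g$ is a constant multiple of $u$ near $\Gamma$. Lemmas 4.5 and 4.1 give $\mathbf U(s)$. $\square$

### 4.4 Proof of Theorem 2.2

By $\mathbf U(2)$ and Theorem 2.1, the supremum is at least the stated value. By Lemma 4.1, it is at most $1/2$. It remains to show that $R_n(h_n)=O(n^{-s/(2s+d)})$ implies $\Gamma\in B^{s'}_{1,\infty}$ for all $0<s'<s$.

The bounds (6) still hold. In a small chart, take $G=g_{h_n}$. Since $K$ is smooth, the derivatives of $z\mapsto h_n^{-1}G(p+h_nz)$ of each positive order are bounded uniformly in $n$ and $p$. The implicit function theorem gives $|\nabla^k\gamma_G|\le C_kh_n^{1-k}$ for $k\ge1$. Together with (1) and (6), this yields

$$\|D_j(\chi\gamma)\|_1\le C\,b(h_n)+C_k(2^jh_n)^{-k}\le C\varepsilon_n^s+C_k(2^j\varepsilon_n)^{-k}.$$

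For large $j$, choose $n$ with $\varepsilon_n$ within a factor two of $2^{-js'/s}$, and take $k$ with $k(1-s'/s)\ge s'$. Both terms are then $O(2^{-js'})$. $\square$

### 4.5 Proof of Theorem 2.3

(i) By the Cauchy–Kovalevskaya theorem, there is a harmonic function $u$ near $\Gamma$ that vanishes on $\Gamma$ and has any prescribed polynomial as its inner normal derivative. The local solutions agree by uniqueness. Take the polynomial uniformly close to $f_0|\nabla r_0|$ on $\Gamma$. By the mean value property, $K_h*u=0$ on $\Gamma$ for small $h$. The two constructions that end Section 4.3 then give $b(h)=0$ for small $h$, and Lemma 4.1 applies.

(ii) By Lemma 4.1 and continuity, $g_h=0$ on $\Gamma$ for all small $h$. Let $N\ge2$ be an integer and $A=2+2\log(N+2)$. The constants below do not depend on $N$.

Following [10], Section 1.3, let $w$ be the density of $\frac12+\sum_{i=1}^{N+2}\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1/(Ai)]$. It is $C^N$ and supported in $[1/2,1]$. Differentiating each of the first $k$ convolution factors once gives

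$$\|w^{(k)}\|_1\le(2A)^kk!,\qquad k\le N.$$

Let $\Psi=\int K_a\,w(a)\,da$, a probability density supported in the unit ball. We claim that $\Psi$ is $C^N$ and

$$|\partial^\alpha\Psi|\le C(CA)^{|\alpha|}|\alpha|!,\qquad|\alpha|\le N.\tag{11}$$

Up to the value of $C$, such a bound at a point means that the Taylor polynomial of order $N$ is bounded by $C$ on a complex ball of radius $1/(CA)$. By Cauchy's estimates, it is therefore preserved under composition with a fixed analytic map, and under multiplication by a fixed analytic function.

Let $K$ be analytic near the closed ball $B(0,2\kappa)$. For $|x|\le\kappa$, (11) holds because the functions $K_a$, $1/2\le a\le1$, are uniformly analytic there. For $\kappa\le|x|\le1$, write $K(x)=\mu(|x|)$ and change variables to get

$$\Psi(x)=|x|^{1-d}F(|x|),\qquad F(\sigma)=\int_0^1\tau^{d-2}\mu(\tau)\,w(\sigma/\tau)\,d\tau .$$

Only $\tau\ge\sigma$ contributes, so $|F^{(k)}(\sigma)|\le C\kappa^{-k}\|w^{(k)}\|_1$ for $\kappa\le\sigma\le1$. This proves (11).

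Fix a small chart and a small $h$, both independent of $N$, and put $G=\Psi_h*g=\int g_{ah}\,w(a)\,da$. Then $G=0$ on $\Gamma$ and $\partial_dG\le-c$ in the chart. Hence $\gamma=\gamma_G$, and $\gamma$ is $C^N$. Moreover, $\nabla G=\Psi_h*\nabla g$ satisfies a bound of the form (11).

Let $p=(y,\gamma(y))$. The Taylor polynomial of order $N$ of $z\mapsto A\,G(p+z/A)$ is therefore bounded by $C$ on a complex ball of fixed radius. It vanishes at zero, where its last partial derivative is at most $-c$. By the holomorphic implicit function theorem, its zero set near the origin is the graph of a bounded holomorphic function on a ball of fixed radius. This function has the same derivatives at zero, up to order $N$, as $z'\mapsto A\big(\gamma(y+z'/A)-\gamma(y)\big)$. Cauchy's estimates give

$$|\partial^\alpha\gamma(y)|\le C^NA^{N-1}N!\le(CN\log N)^N,\qquad|\alpha|=N .$$

Since $\sum1/(k\log k)=\infty$, the Denjoy–Carleman theorem ([10], Theorem 1.3.8), applied along lines, shows that a function with these bounds vanishes near any point where it vanishes to infinite order. Suppose that a nonzero affine function vanishes on a nonempty open piece of $\Gamma$. The set where its restriction to $\Gamma$ vanishes to infinite order is nonempty, closed and open. A whole component of $\Gamma$ then lies in a hyperplane, which is impossible for a compact hypersurface without boundary. $\square$

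### 4.6 Proof of Proposition 2.1

Write $r=r_0$. Since $K$ is radial and nonnegative, Taylor's formula gives constants $c_1,c_2>0$ such that, where $g$ is smooth,

$$g_h=g+c_1h^2\Delta g+c_2h^4\Delta^2g+o(h^4).\tag{12}$$

Where $g$ is only $C^2$, the first two terms are correct up to $o(h^2)$. On $\{r=t\}$, we have $\Delta g=f\Delta r+2\nabla r\cdot\nabla f$.

(i) Let $\Theta'$ be an open interval slightly larger than $\Theta$. The flow of $\nabla r/|\nabla r|^2$ identifies $W\cap r^{-1}(\Theta')$ with the product of one level surface and $\Theta'$. Integrating along this flow gives a smooth positive solution $f$ of

$$2\nabla r\cdot\nabla\log f=-\Delta r.\tag{13}$$

Join it to $f_0$ by a cutoff equal to one near $W\cap r^{-1}(\Theta)$, and normalize. By (12), $b(h)=O(h^4)$ at every level of $\Theta$, and Lemma 4.1 gives $\mathbf U(4)$.

(ii) Suppose that such a design exists. The boundaries are spheres centered at the origin. Averaging $f$ over rotations does not increase $b(h)$ for small $h$, so we may assume that $f$ is radial near them.

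Since $b(h)=o(h^2)$ at each level, (13) holds on the annulus $r^{-1}(\Theta)$. Hence $f(x)=c|x|^{-d/2}e^{|x|^2/2}$ there. In particular, $f$ is smooth inside the annulus, and (13) gives $\Delta g=\omega g$, where

$$\omega=\frac{\Delta f}f=|x|^2+\frac{d(4-d)}{4|x|^2}.$$

It follows that $\Delta^2g=2f\,\nabla\omega\cdot\nabla r$ on $\{r=t\}$. Since $\omega$ is not constant on any annulus, this quantity is nonzero for some $t$ in the interior of $\Theta$. At that level, (12) gives $b(h)\ge ch^4$ for small $h$, which contradicts $\mathbf U(s)$ by Lemma 4.1. $\square$
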